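# A Self-Adaptive Extragradient Method for Solving Signal-Monotone Equilibrium Problems on a Box without Pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study equilibrium problems on a compact box in $\mathbb R^d$ whose bifunction is convex and differentiable in its second argument. Each coordinate of the associated operator may be any nondecreasing function, nonexpansive in the maximum norm, of finitely many scalar signals. We require that every choice of one signal per coordinate gives a monotone $L$-Lipschitz operator. Such problems can violate pseudomonotonicity and every weighted Minty condition. We prove that the extragradient method nevertheless drives the residual and the distance to the solution set to zero for every stepsize below $1/L$. Under a nondegeneracy condition, sufficiently small inertia is allowed and the last iterate has residual $O(n^{-1/2})$. Under the same condition, a self-adaptive version attains this order with no problem constants and no line search. The results apply to Nash–Cournot models with firm-specific nonlinear prices, assuming $C^2$ data, negative price slopes, concave revenues, convex costs and positive minimum outputs. There the convergence is linear for small fixed parameters.

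**Keywords:** equilibrium problem; extragradient method; inertial effect; last-iterate convergence; nonmonotone variational inequality; Nash–Cournot model

## 1. Introduction

The equilibrium problem [1,2] is a common format for optimization problems, variational inequalities and Nash games. One of its basic solution methods is the extragradient method of Korpelevich [3], which was carried over to bifunctions in [4,5]. Yordsorn, Kumam, ur Rehman and Ibrahim [6] combined it with inertia below $\sqrt5-2$ and a self-adaptive stepsize for pseudomonotone problems.

These analyses show that the distance to a solution $x^*$ essentially decreases. For an operator $F$, this rests on the Minty condition

$$\langle F(x),x-x^*\rangle\ge0\quad\text{for all feasible }x. \tag{1}$$

Fixed positive weights can be inserted in (1), following Rosen [7]. The weak Minty condition replaces the right-hand side by $-\varrho\|F(x)\|^2$, with $\varrho$ below the reciprocal of the Lipschitz constant [8,9].

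The first test problem in [6] points to a different kind of nonmonotonicity. It is a Nash–Cournot model in which every firm has its own affine price function. Once these functions are nonlinear, each firm responds to the market through its own nonlinear function. Condition (1) is not preserved by such coordinatewise changes. Its weighted and weak forms already fail for a duopoly with concave revenue (Example 2). We therefore ask which coordinatewise distortions of monotone operators the extragradient method can tolerate.

Several earlier results bear on this question. Coordinatewise nonlinearities are classical in the theory of diagonally stable differential equations [10]. Hofbauer and Sandholm [11] and Fox and Shamma [12] obtain Lyapunov functions for continuous-time dynamics in monotone games by pairing the velocity with the change in payoffs, and we use this idea. Laude and Patrinos [13] study an implicit proximal method for a monotone operator composed with the gradient of a convex function. For monotone operators, the last-iterate rate $O(n^{-1/2})$ of the extragradient method is due to Gorbunov, Loizou and Gidel [14] and, with constraints, to Cai, Oikonomou and Zheng [15].

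On the economic side, concave revenue is the setting of Murphy, Sherali and Soyster [16]. We take the use of market share and total output as coordinates from Cornes and Hartley [17]. Continuous-time best-response dynamics are shown to converge in Tullock contests in [18], and with arbitrary speeds in certain Cournot markets in [19].

In this paper, we introduce *signal-monotone* operators (Definition 3). Each coordinate is an order-preserving function of several signals, and every selection of one signal per coordinate is monotone and $L$-Lipschitz. A constant $\kappa\in[0,1]$ measures nondegeneracy. Monotone Lipschitz operators belong to the class with $\kappa=1$. The algorithms evaluate only $F$ and never use the signals. On a compact box we prove the following.

- Korpelevich's method approaches the solution set for every stepsize below $1/L$, even if $\kappa=0$. If $\kappa>0$, an explicit amount of inertia is allowed and the last iterate has residual $O(n^{-1/2})$. The rate is linear if, in addition, the selections are strongly monotone (Theorem 1).
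- If $\kappa>0$, a self-adaptive rule gives the order $n^{-1/2}$ without knowledge of any constant (Theorem 2). With known constants, $O(1/\delta)$ evaluations give residual $\delta$ (Corollary 1).
- The class contains smooth Nash–Cournot models with firm-specific prices, under the concavity conditions of Theorem 3. It also contains several families of nonlinear network games (Proposition 1).

The proofs do not rely on a decrease of the distance to a solution. We show that the signals generate a family of monotone operators, one for each possible velocity. Integrating this family gives a function that controls the second differences of the iterates.

Section 2 gives the definitions. Section 3 presents the algorithm and its convergence analysis. Section 4 contains applications and examples.

## 2. Preliminaries

Throughout, $C=\prod_{i=1}^d[x_i^{\min},x_i^{\max}]\subset\mathbb R^d$ is a compact box with Euclidean diameter $D>0$. We write $P_C$ for the metric projection and

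$$N_C(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \ \forall y\in C\}$$

for the normal cone.

**Definition 1** ([1])**.** Let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$. The *equilibrium problem* is to find $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. Its solution set is $EP(f,C)$.

When $f(x,\cdot)$ is convex and differentiable, put

$$F(x)=\nabla_yf(x,y)\big|_{y=x},\qquad r(x)=\operatorname{dist}\big(0,F(x)+N_C(x)\big).$$

Then $x\in EP(f,C)$ if and only if $r(x)=0$. Moreover,

$$f(x,y)\ge\langle F(x),y-x\rangle\ge-D\,r(x)\qquad(x,y\in C). \tag{2}$$

**Definition 2.** For $\gamma\ge0$, an operator $M:C\to\mathbb R^d$ is *$\gamma$-monotone* if
$$\langle M(x)-M(y),x-y\rangle\ge\gamma\|x-y\|^2\qquad(x,y\in C).$$
A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

By (2), pseudomonotonicity of $f$ implies (1) at every solution.

**Definition 3.** For each $i$, let $\mathcal U_i$ be a nonempty finite set of functions $C\to\mathbb R$, called *signals*. A *selection* is an operator $(u_1,\dots,u_d)$ with $u_i\in\mathcal U_i$. Put

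$$\rho_i(x,y)=\max_{u\in\mathcal U_i}\{u(x)-u(y)\}.$$

An operator $F$ is *signal-monotone* with constants $L>0$, $\gamma\ge0$ and $\kappa\in[0,1]$ if there are signals such that every selection is $\gamma$-monotone and $L$-Lipschitz, and

$$F_i(x)-F_i(y)\le\max\{\rho_i(x,y),\ \kappa\rho_i(x,y)\}\qquad(x,y\in C,\ 1\le i\le d). \tag{3}$$

**Remark 1.**

(a) Suppose $F_i=\phi_i\big((u)_{u\in\mathcal U_i}\big)$, where $\phi_i:\mathbb R^{\mathcal U_i}\to\mathbb R$ is nondecreasing in each variable and nonexpansive in the maximum norm. Then (3) holds with $\kappa=0$. It holds with a given $\kappa>0$ if, in addition, raising all arguments by $t>0$ raises $\phi_i$ by at least $\kappa t$.

(b) Condition (3) holds if, for all $x,y$, we can write
$$F_i(x)-F_i(y)=\sum_{u\in\mathcal U_i}\alpha_u\big(u(x)-u(y)\big),\qquad \alpha_u\ge0,\quad\kappa\le\sum_u\alpha_u\le1.$$
The coefficients may depend on $x$ and $y$.

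(c) Condition (3) gives $|F_i(x)-F_i(y)|\le\max_{u\in\mathcal U_i}|u(x)-u(y)|$. Selecting a maximizer for each $i$ shows that $F$ is $L$-Lipschitz.

(d) A monotone $L$-Lipschitz operator is signal-monotone with $\mathcal U_i=\{F_i\}$ and $\kappa=1$.

**Lemma 1.** *Let $x\in C$. Then $x=P_C(z)$ if and only if $z-x\in N_C(x)$. Moreover, $\Lambda N_C(x)\subset N_C(x)$ for every diagonal matrix $\Lambda$ with positive diagonal entries.*

**Proof.** The first statement is the optimality condition for the projection. The second holds because $N_C(x)$ is a product of cones in $\mathbb R$. $\square$

## 3. Main Results

**Assumption 1.** The bifunction $f$ satisfies:

- (A1) $f(x,x)=0$, and $f(x,\cdot)$ is convex and differentiable, for every $x\in C$;
- (A2) $F$ is signal-monotone with constants $L,\gamma,\kappa$.

---

**Algorithm 1** Inertial Self-Adaptive Extragradient Algorithm

**Initialization:** Choose $x_{-1},x_0\in C$, $\xi_0>0$, $\theta_0\in[0,1)$ and $\mu\in(0,+\infty]$. Set $n=0$.

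**Step 1:** Compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C\big(w_n-\xi_nF(x_n)\big).$$

**Step 2:** Compute
$$x_{n+1}=P_C\big(w_n-\xi_nF(y_n)\big),\qquad R_{n+1}=\Big\|F(x_{n+1})-F(y_n)+\frac{w_n-x_{n+1}}{\xi_n}\Big\|.$$

**Step 3:** Let $j$ be the number of iterations, including this one, performed with the current stepsize. Set
$$(\xi_{n+1},\theta_{n+1})=\begin{cases}(\xi_n/2,\ \theta_n/2)&\text{if } j\,\xi_n^3R_{n+1}^2>\mu,\\(\xi_n,\ \theta_n)&\text{otherwise.}\end{cases}$$

Increase $n$ by one and return to **Step 1**.

---

**Remark 2.** Lemma 1 gives $r(x_n)\le R_n$. With $\mu=+\infty$ the parameters are constant, and if also $\theta_0=0$ the algorithm is Korpelevich's method. In contrast to [6], the predictor evaluates $F$ at $x_n$, both projections are onto $C$, there is no relaxation step, and the parameters follow a halving rule.

We first construct the family of monotone operators. Put $\chi(t)=t$ for $t\le0$. For $t>0$, put $\chi(t)=t/\kappa$ if $\kappa>0$, and $\chi(t)=t+LD$ if $\kappa=0$. In analogy with McShane's extension formula [20], define

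$$m_i(x,s)=\inf_{z\in C}\big\{\rho_i(x,z)+\chi\big(s+F_i(z)\big)\big\}\qquad(x\in C,\ s\in\mathbb R).$$

This is finite because $|\rho_i|\le LD$ and $F$ is bounded. For $v\in\mathbb R^d$, write $m(x,v)=(m_i(x,v_i))_{i=1}^d$.

**Lemma 2.** *Under (A2), the following hold.*

*(i) For every $v\in\mathbb R^d$, the operator $m(\cdot,v)$ is $\gamma$-monotone and $L$-Lipschitz.*

*(ii) The function $s\mapsto m_i(x,s)-s$ is nondecreasing.*

*(iii) Let $t=s+F_i(x)$. Then $m_i(x,s)\le t$ if $t<0$, and $m_i(x,s)\ge t$ if $t>0$.*

*(iv) If $\kappa>0$, then $m_i(x,\cdot)$ is $1/\kappa$-Lipschitz and vanishes at $-F_i(x)$.*

**Proof.** (i) Since $\rho_i(x,z)\le\rho_i(x,y)+\rho_i(y,z)$, we have $m_i(x,s)-m_i(y,s)\le\rho_i(x,y)$. Exchanging $x$ and $y$ gives

$$\min_{u\in\mathcal U_i}\{u(x)-u(y)\}\le m_i(x,s)-m_i(y,s)\le\max_{u\in\mathcal U_i}\{u(x)-u(y)\}.$$

Fix $x,y$. To obtain $\gamma$-monotonicity, compare with the selection that minimizes $(x_i-y_i)(u(x)-u(y))$ in each coordinate. To obtain the Lipschitz bound, compare with the selection that maximizes $|u(x)-u(y)|$.

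(ii) This holds because $\chi(t)-t$ is nondecreasing.

(iii) For $t<0$, take $z=x$ in the infimum. Now let $t>0$, let $z\in C$, and put $\Delta=F_i(x)-F_i(z)$. We must show that

$$\rho_i(x,z)+\chi(t-\Delta)\ge t.$$

- If $\Delta>0$, then (3) gives $\rho_i(x,z)\ge\Delta$, while $\chi(t-\Delta)\ge t-\Delta$.
- If $\Delta\le0$ and $\kappa>0$, then (3) gives $\rho_i(x,z)\ge\Delta/\kappa$, so the left side is at least $t/\kappa$.
- If $\Delta\le0$ and $\kappa=0$, then $\rho_i(x,z)\ge-LD$, so the left side is at least $t-\Delta$.

(iv) The function $\chi$ is $1/\kappa$-Lipschitz, hence so is $m_i(x,\cdot)$. Now use (iii) and continuity. $\square$

Define

$$\Psi(x,v)=\sum_{i=1}^d\int_0^{v_i}m_i(x,s)\,ds.$$

In the situation of Remark 1(d), this is $\langle F(x),v\rangle+\frac12\|v\|^2$.

**Lemma 3.** *Assume (A2). Let $x,y\in C$, $v,v'\in\mathbb R^d$ and $h>0$.*

*(i) If $y=x+hv$, then $\Psi(y,v)\ge\Psi(x,v)+\gamma h\|v\|^2$.*

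*(ii) The numbers $\Psi(x,v')-\Psi(x,v)$ and $\Psi(y,v')-\Psi(y,v)$ differ by at most $L\|x-y\|\,\|v'-v\|$.*

*(iii) There is a diagonal matrix $\Lambda=\Lambda(x,v)$, with diagonal entries at least $1$, such that for all $v'$*

$$\Psi(x,v')-\Psi(x,v)-\big\langle\Lambda(v+F(x)),v'-v\big\rangle\ge\tfrac12\|v'-v\|^2. \tag{4}$$

*If $\kappa>0$, then these entries are at most $1/\kappa$, we have $m(x,v)=\Lambda(v+F(x))$, and the left side of (4) is at most $\frac1{2\kappa}\|v'-v\|^2$.*

**Proof.** We have $\Psi(x,0)=0$ and

$$\Psi(x,v')-\Psi(x,v)=\int_0^1\big\langle m(x,v+s(v'-v)),v'-v\big\rangle\,ds.$$

So (i) and (ii) follow from Lemma 2(i).

For (iii), let $t_i=v_i+F_i(x)$. Put $\Lambda_{ii}=m_i(x,v_i)/t_i$ if $t_i\ne0$, and $\Lambda_{ii}=1$ otherwise. The statements about $\Lambda$ follow from Lemma 2(iii),(iv). The left side of (4) equals

$$\sum_i\int_{v_i}^{v_i'}\big(m_i(x,s)-\Lambda_{ii}t_i\big)\,ds.$$

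For $s\ne v_i$, the integrand has the sign of $s-v_i$ and modulus at least $|s-v_i|$. This follows from Lemma 2(ii) when $t_i\ne0$, and from Lemma 2(iii) when $t_i=0$. If $\kappa>0$, its modulus is at most $|s-v_i|/\kappa$ by Lemma 2(iv). $\square$

We now consider constant parameters $\xi>0$ and $\theta\in[0,1)$, requiring $\theta=0$ if $\kappa=0$. Put

$$h=\frac{\xi}{1-\theta},\qquad\eta=\frac{\theta}{1-\theta},\qquad\tau=\frac\eta\kappa,$$

with $\tau=0$ when $\theta=0$. In all cases $\eta\le\tau$, and $\|\eta\Lambda\|\le\tau$ for the matrices of Lemma 3. We call $(\xi,\theta)$ *admissible* if

$$(Lh+2\tau)^2<1-2\tau. \tag{5}$$

In that case we set

$$\omega=\sqrt{1-2\tau},\qquad\varepsilon=1-2\tau-(Lh+2\tau)\omega\in(0,1).$$

For $\theta=0$, condition (5) is $\xi L<1$, and $\varepsilon=1-\xi L$. For $\kappa=1$, an admissible stepsize exists exactly when $\theta<\sqrt5-2$, which is also the inertial range in [6].

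We use the following notation, where $a_n$ and $e_n$ are defined for $n\ge1$:

$$p_n=\frac{x_n-x_{n-1}}h,\qquad q_n=\frac{y_n-x_n}h,$$

$$a_n=\|p_n-q_{n-1}\|,\qquad b_n=\|q_n-p_n\|,\qquad e_n^2=a_n^2+b_{n-1}^2.$$

Then

$$\|x_n-y_{n-1}\|=ha_n,\quad\|p_n-p_{n-1}\|\le a_n+b_{n-1}\le\sqrt2\,e_n,\quad\|p_n\|\le\frac Dh,\quad e_n\le\frac{\sqrt5D}h. \tag{6}$$

**Lemma 4.** *Let Assumption 1 hold, and run Algorithm 1 with $\mu=+\infty$ and admissible $(\xi,\theta)$. There are numbers $G_n$, $n\ge1$, such that*

$$G_{n+1}\le G_n-\frac\varepsilon4e_{n+1}^2-\gamma h\|p_{n+1}\|^2, \tag{7}$$

$$R_n\le\|p_n\|+e_n,\qquad(\|p_n\|+e_n)^2\le\frac8\varepsilon G_n. \tag{8}$$

*If $\kappa>0$, then also*

$$G_n\le\frac1\kappa\|p_n\|^2+\frac54e_n^2. \tag{9}$$

**Proof.** By Lemma 1,

$$\nu_n':=\frac{w_n-y_n}\xi-F(x_n)\in N_C(y_n),\qquad\nu_n:=\frac{w_{n-1}-x_n}\xi-F(y_{n-1})\in N_C(x_n).$$

Since $h/\xi=1+\eta$ and $\theta h/\xi=\eta$, these definitions can be written as

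$$q_n+F(x_n)=-\nu_n'-\eta(q_n-p_n), \tag{10}$$

$$p_n+F(y_{n-1})=-\nu_n-\eta(p_n-p_{n-1}). \tag{11}$$

Put $\Lambda_n=\Lambda(y_{n-1},p_n)$ and

$$E_n=-\Psi(x_n,p_n)-\langle\Lambda_n\nu_n,p_n\rangle,\qquad g_n=(Lh+\tau)a_n+\tau b_{n-1}.$$

By (5), $g_n\le e_n$. By Lemma 1, $\Lambda_n\nu_n\in N_C(x_n)$, and so

$$\langle\Lambda_n\nu_n,q_n\rangle\le0\le\langle\Lambda_n\nu_n,p_n\rangle. \tag{12}$$

We make three estimates. First, (12) at index $n+1$ and Lemma 3(i) give

$$E_{n+1}\le-\Psi(x_n,p_{n+1})-\gamma h\|p_{n+1}\|^2. \tag{13}$$

Second, apply (4) at $(x_n,q_n)$ with $v'=p_{n+1}$, and insert (10). Because $p_{n+1}-q_n=(x_{n+1}-y_n)/h$, Lemma 1 gives $\langle\Lambda\nu_n',p_{n+1}-q_n\rangle\le0$. Hence

$$\Psi(x_n,p_{n+1})\ge\Psi(x_n,q_n)+\tfrac12a_{n+1}^2-\tau a_{n+1}b_n. \tag{14}$$

Third, apply Lemma 3(iii) at $(y_{n-1},p_n)$ and insert (11). Then replace $y_{n-1}$ by $x_n$ using Lemma 3(ii) and (6). For every $v\in\mathbb R^d$ we obtain

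$$\tfrac12\|v-p_n\|^2-g_n\|v-p_n\|\le\Psi(x_n,v)+E_n+\langle\Lambda_n\nu_n,v\rangle\le\tfrac1{2\kappa}\|v-p_n\|^2+g_n\|v-p_n\|, \tag{15}$$

where the upper bound is asserted only for $\kappa>0$. Taking $v=q_n$ and using (12) gives
$$\Psi(x_n,q_n)\ge-E_n+\tfrac12b_n^2-g_nb_n.$$
Together with (13) and (14), this yields

$$E_{n+1}\le E_n-\tfrac12a_{n+1}^2-\tfrac12b_n^2+\tau a_{n+1}b_n+g_nb_n-\gamma h\|p_{n+1}\|^2. \tag{16}$$

Set

$$J_n=\frac{Lh+\tau}{2\omega}a_n^2+\frac\tau2b_{n-1}^2,$$

so that $J_n\le\frac12e_n^2$ by (5). For $t\ge0$, Young's inequality gives

$$g_nt\le J_n+\frac{(Lh+\tau)\omega+\tau}2\,t^2,\qquad\tau a_{n+1}b_n\le\frac\tau{2\omega}a_{n+1}^2+\frac{\tau\omega}2b_n^2. \tag{17}$$

Insert (17) with $t=b_n$ into (16), and add $J_{n+1}$ to both sides. The result is

$$E_{n+1}+J_{n+1}\le E_n+J_n-\frac{\varepsilon}{2\omega^2}a_{n+1}^2-\frac\varepsilon2b_n^2-\gamma h\|p_{n+1}\|^2.$$

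Since $\omega\le1$, inequality (7) holds for

$$G_n=E_n+J_n+\frac\varepsilon4e_n^2.$$

Next take $v=0$ in (15). The lower bound and (17) give

$$E_n+J_n\ge\tfrac12\big(1-(Lh+\tau)\omega-\tau\big)\|p_n\|^2\ge\tfrac\varepsilon2\|p_n\|^2.$$

Thus $G_n\ge\frac\varepsilon4(\|p_n\|^2+e_n^2)$, which implies the second part of (8). The upper bound gives
$$E_n\le\tfrac1{2\kappa}\|p_n\|^2+\tfrac12\|p_n\|^2+\tfrac12e_n^2,$$
which implies (9). Finally, (6), (11) and Remark 1(c) give

$$R_n=\|F(x_n)+\nu_n\|\le Lha_n+\|p_n\|+\eta(a_n+b_{n-1})\le\|p_n\|+g_n\le\|p_n\|+e_n.\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with $\mu=+\infty$ and admissible $(\xi,\theta)$. In particular, $\theta=0$ and any $\xi\in(0,1/L)$ are allowed for every $\kappa\in[0,1]$.*

*(i) We have $r(x_n)\to0$, every cluster point of $\{x_n\}$ is a solution, and $\operatorname{dist}(x_n,EP(f,C))\to0$.*

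*(ii) If $\kappa>0$, then for every $n\ge1$,*

$$r(x_n)\le R_n\le\frac{72\,D}{\kappa\,\varepsilon\,h\sqrt n}.$$

*(iii) If $\kappa>0$ and $\gamma>0$, then the solution $x^*$ is unique. With $\lambda=\min\{\kappa\gamma h,\varepsilon/5\}$, for every $n\ge1$,*

$$\kappa\gamma\|x_n-x^*\|\le R_n\le\frac{8D}{h\sqrt{\kappa\varepsilon}}\,(1+\lambda)^{-(n-1)/2}.$$

**Proof.** By (7) and (8), the sequence $\{G_n\}$ is nonnegative and nonincreasing. Moreover, by (6) and (7),

$$\sum_{j>n}e_j^2\le\frac{4G_n}\varepsilon,\qquad\sum_{j>n}\|p_j-p_{j-1}\|^2\le\frac{8G_n}\varepsilon. \tag{18}$$

For every integer $k\ge1$,

$$\frac{x_{j+k-1}-x_{j-1}}h=\sum_{l=0}^{k-1}p_{j+l}=kp_j+\sum_{l=1}^{k-1}(k-l)(p_{j+l}-p_{j+l-1}).$$

Therefore

$$\|p_j\|\le\frac D{hk}+\sum_{l=1}^{k-1}\Big(1-\frac lk\Big)\|p_{j+l}-p_{j+l-1}\|. \tag{19}$$

(i) By (18) and (19), $e_j\to0$ and $\limsup_j\|p_j\|\le D/(hk)$ for every $k$. Hence $R_n\to0$ by (8). By (2) and the continuity of $F$, every cluster point $z$ satisfies $\langle F(z),y-z\rangle\ge0$ for all $y\in C$, so it is a solution. Compactness of $C$ gives the statement about the distance.

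(ii) We use a discrete interpolation argument of Landau–Kolmogorov type. Fix integers $n,T\ge1$. The weights in (19) sum to $(k-1)/2$. Minkowski's inequality and (18) give

$$\Big(\sum_{j=n+1}^{n+T}\|p_j\|^2\Big)^{1/2}\le\frac{D\sqrt T}{hk}+\frac{k-1}2\sqrt{\frac{8G_n}\varepsilon}.$$

Take $k=\lceil t\rceil$, use $k-1\le t\le k$, and take the infimum over real $t>0$. This yields

$$\sum_{j=n+1}^{n+T}\|p_j\|^2\le2\sqrt8\,\frac Dh\sqrt{\frac{TG_n}\varepsilon}.$$

The sum of $e_j^2$ over the same range is at most $5TD^2/h^2$ by (6), and at most $4G_n/\varepsilon$ by (18). It is therefore at most their geometric mean, $2\sqrt5\,(D/h)\sqrt{TG_n/\varepsilon}$.

Now sum (9) over this range. Since $\{G_j\}$ is nonincreasing and $2\sqrt8+\frac52\sqrt5<12$, we get

$$G_{n+T}\le K\sqrt{G_n/T},\qquad K=\frac{12D}{\kappa h\sqrt\varepsilon}. \tag{20}$$

We claim that $G_N\le9K^2/(2N)$ for all $N\ge1$. By (6) and (9),

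$$G_1\le\frac{8D^2}{\kappa h^2}\le K^2. \tag{21}$$

For $N\ge2$, take $n=\lfloor N/2\rfloor$ and $T=\lceil N/2\rceil$, so that $nT\ge2N^2/9$. The induction hypothesis and (20) give

$$G_N\le K^2\sqrt{\frac9{2nT}}\le\frac{9K^2}{2N}.$$

By (8), $R_N^2\le36K^2/(\varepsilon N)$, which is the stated bound.

(iii) Inequalities (7) and (9) give $G_n-G_{n+1}\ge\lambda G_{n+1}$. Hence

$$R_n^2\le\frac8\varepsilon(1+\lambda)^{1-n}G_1, \tag{22}$$

and (21) gives the upper bound.

Let $x^*$ be a solution, which exists by (i). By Lemmas 1 and 3(iii), $-m(x^*,0)\in N_C(x^*)$. For $x\in C$ and $\nu\in N_C(x)$, Lemma 2(i) now gives

$$\gamma\|x-x^*\|^2\le\langle m(x,0),x-x^*\rangle\le\big\langle\Lambda(x,0)(F(x)+\nu),x-x^*\big\rangle.$$

Thus $\kappa\gamma\|x-x^*\|\le r(x)$. This proves the lower bound and uniqueness. $\square$

**Theorem 2.** *Let Assumption 1 hold with $\kappa>0$. For arbitrary $\xi_0>0$, $\theta_0\in[0,1)$ and $\mu\in(0,+\infty)$, Algorithm 1 changes its parameters only finitely often. Moreover, $r(x_n)=O(n^{-1/2})$ and $\operatorname{dist}(x_n,EP(f,C))\to0$.*

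**Proof.** Suppose that the parameters are halved infinitely often. Then they eventually reach an admissible pair $(\xi,\theta)$ with $\varepsilon\ge1/2$ and $\xi\le\mu\kappa^2/(144D)^2$.

Theorem 1(ii) allows any two starting points in $C$, so it applies from the first iteration that uses this pair. Since $h\ge\xi$, the quantity tested in Step 3 is then always at most $\xi(144D/\kappa)^2\le\mu$. No further halving occurs, which is a contradiction.

Hence the stepsize equals some $\xi>0$ from an index $n_0$ on. Step 3 then gives $R_n^2\le\mu/(\xi^3(n-n_0))$ for all $n>n_0$. The statement about the distance follows as in Theorem 1(i). $\square$

The class is also stable under Tikhonov regularization. The usual restart argument therefore gives the order $1/\delta$ known for monotone problems [21].

**Corollary 1.** *Let Assumption 1 hold with known constants $L$ and $\kappa>0$. For every $\delta>0$, a point with $r(x)\le\delta$ can be found using*

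$$O\Big(\frac{\log(2/\kappa)}\kappa\Big(\frac{LD}\delta+\frac1\kappa\Big)\Big)$$

*evaluations of $F$ and projections. The implied constant is absolute.*

**Proof.** Fix $\bar x\in C$. For $0<\alpha\le\kappa L$, let $F^\alpha(x)=F(x)+\alpha(x-\bar x)$, with residual $r_\alpha$. By (3),

$$F_i^\alpha(x)-F_i^\alpha(y)\le\max\Big\{\rho_i(x,y)+\alpha(x_i-y_i),\ \kappa\Big[\rho_i(x,y)+\frac\alpha\kappa(x_i-y_i)\Big]\Big\}.$$

So $F^\alpha$ is signal-monotone with constants $2L,\alpha,\kappa$. Its signals are $u+\alpha x_i$ and $u+(\alpha/\kappa)x_i$ for $u\in\mathcal U_i$.

Run the method on $F^\alpha$ with $\theta=0$, $\xi=1/(4L)$ and $x_{-1}=x_0$, so that $\varepsilon=1/2$. Nonexpansiveness of $P_C$ gives $b_0=\|q_0\|\le r_\alpha(x_0)$ and $a_1\le b_0/2$. By (9), $G_1\le4r_\alpha(x_0)^2/\kappa$. Then (22) gives

$$r_\alpha(x_n)^2\le\frac{64}\kappa\Big(1+\frac{\kappa\alpha}{10L}\Big)^{1-n}r_\alpha(x_0)^2.$$

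Thus a stage of $O\big(L(\kappa\alpha)^{-1}\log(2/\kappa)\big)$ iterations divides $r_\alpha$ by at least $13/\kappa$.

Let $\alpha_s=2^{-s}\kappa L$. By (6) and (8), one iteration gives $r_{\alpha_0}\le13LD$. One stage then gives $r_{\alpha_0}\le\alpha_0D$. A point with $r_{\alpha_s}\le\alpha_sD$ has $r_{\alpha_{s+1}}\le3\alpha_{s+1}D$, so one more stage gives $r_{\alpha_{s+1}}\le\alpha_{s+1}D$.

After stage $s$ we have $r\le2\alpha_sD$. Stop as soon as $2\alpha_sD\le\delta$, and sum the geometrically increasing stage lengths. $\square$

**Remark 3.** For $\theta=0$, neither the stepsize range nor the exponent in Theorem 1 can be improved, as is known from the monotone case [22]. Take $F(x)=\ell(x_2,-x_1)$ on $[-1,1]^2$, with a starting point of norm $1/2$ and $\xi\ell\le1$. Each iteration multiplies the squared norm by $1-\xi^2\ell^2+\xi^4\ell^4$. There is no convergence for $\ell=L$ and $\xi=1/L$. For $\ell=1/(\xi\sqrt n)$, the residual at step $n$ has order $1/(\xi\sqrt n)$.

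**Remark 4.** The product structure of $C$ matters. For every square matrix $A$, the operator $F(z,z')=(2Az',-A^Tz)$ is signal-monotone with $\kappa=1/2$. On a convex set $\{(z,z):z\in B\}$, the iteration reduces to the same iteration for $z\mapsto(A-\frac12A^T)z$ on $B$. Every linear operator has this form.

## 4. Applications and Examples

We first give general sufficient conditions for (A2). Parts (b) and (c) have the form of network games with scalar actions; see [23] for an approach to such games through monotonicity and $P$-function conditions.

**Proposition 1.** *In each of the following cases, $F$ is signal-monotone on $C$ with $\kappa>0$.*

*(a) $F$ is $C^1$, and each $\nabla F_i(x)$ is a nonzero element of the cone generated by a fixed finite set $\mathcal A_i\subset\mathbb R^d$. Every matrix $A$ whose $i$th row belongs to $\mathcal A_i$ for all $i$ satisfies $A+A^T\succeq0$.*

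*(b) $F_i(x)=\phi_i(x_i,M_i(x))$, where $M$ is monotone and Lipschitz, $\phi_i\in C^1(\mathbb R^2)$, $\partial_1\phi_i\ge0$ and $\partial_2\phi_i>0$.*

*(c) $F_i(x)=\phi_i(x_i,T_i(x))$, where $T$ is nonexpansive, $\phi_i\in C^1(\mathbb R^2)$, $\partial_1\phi_i>0$ and $|\partial_2\phi_i|\le\partial_1\phi_i$.*

**Proof.** Write $\Delta$ for the increment between two points of $C$. In each case we express $\Delta F_i$ as a nonnegative combination of signal increments, with coefficient sum in a fixed interval $[\alpha_0,\alpha_1]\subset(0,\infty)$. After multiplying all signals by $\alpha_1$, Remark 1(b) applies with $\kappa=\alpha_0/\alpha_1$.

(a) Use the signals $\langle a,x\rangle$ with $a\in\mathcal A_i$. By Carathéodory's theorem, $\nabla F_i(x)$ is a nonnegative combination of linearly independent generators. The coefficient sum is then comparable to $\|\nabla F_i(x)\|$, which is bounded above and away from zero on $C$. Apply the mean value theorem.

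(b) The mean value theorem gives $\Delta F_i=\beta(\Delta M_i+t\,\Delta x_i)$. By compactness, $\beta$ lies in a fixed compact subinterval of $(0,\infty)$, and $t\in[0,t_1]$ for a fixed $t_1$. Use the signals $M_i$ and $M_i+t_1x_i$. Every selection is $M$ plus a nonnegative diagonal map.

(c) We have $\Delta F_i=\alpha\Delta x_i+\beta\Delta T_i$, where $|\beta|\le\alpha$ and $\alpha$ lies in a fixed compact subinterval of $(0,\infty)$. Hence

$$\Delta F_i=\frac{\alpha+\beta}2\Delta(x_i+T_i)+\frac{\alpha-\beta}2\Delta(x_i-T_i).$$

Use the signals $x_i\pm T_i$. Every selection is the identity plus a nonexpansive map, so it is monotone. $\square$

We turn to the Nash–Cournot model with $d\ge2$ firms. Let $0\le x_i^{\min}<x_i^{\max}$, let $S=\sum_ix_i$, and let $I$ be the range of $S$ on $C$. Firm $i$ has its own price function $P_i$ and cost $c_i$, and its profit is

$$\pi_i(x)=x_iP_i(S)-c_i(x_i).$$

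Let $x[y_i]$ denote $x$ with its $i$th coordinate replaced by $y_i$. As in [5,6], the Nash equilibria form the set $EP(f,C)$ for

$$f(x,y)=\sum_i\big(\pi_i(x)-\pi_i(x[y_i])\big),\qquad F_i(x)=c_i'(x_i)-P_i(S)-x_iP_i'(S). \tag{23}$$The signals will be built from the logarithms of market share and total output.

**Lemma 5.** *For $X\in(0,\infty)^d$, let $Z=\sum_iX_i$. Every operator whose $i$th coordinate is, for each $i$, one of the functions $\log(X_i/Z)$ and $\log Z$ is monotone.*

**Proof.** For positive $s,s',Z,Z'$,

$$(s'Z'-sZ)\log\frac{Z'}Z-(s'-s)(Z'-Z)=s'\Big[Z'\log\frac{Z'}Z-Z'+Z\Big]+s\Big[Z\log\frac Z{Z'}-Z+Z'\Big].$$

Both brackets are nonnegative. By symmetry, the left side remains nonnegative when $\log(Z'/Z)$ is replaced by $\log(s'/s)$.

Apply these inequalities with $s_i=X_i/Z$ and $s_i'=X_i'/Z'$. For any operator $M$ of the stated form,

$$\langle M(X')-M(X),X'-X\rangle\ge(Z'-Z)\sum_i(s_i'-s_i)=0.\qquad\square$$

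**Theorem 3.** *Suppose that each $c_i$ is convex and $C^2$, and that $P_i\in C^2(I)$ with $P_i'<0$. Assume one of the following:*

*(a) for all $i$, $x_i^{\min}>0$ and the revenue $SP_i(S)$ is concave on $I$;*

*(b) for all $i$, $(SP_i(S))''<0$ on $I$.*

*Then (23) satisfies Assumption 1 with $\kappa>0$ and $\gamma>0$. Consequently, the Nash equilibrium is unique, and Algorithm 1 with finite $\mu$ converges to it for every initialization. With constant admissible parameters, the convergence is linear.*

**Proof.** The expression $2P_i'(S)+tP_i''(S)$ is nonpositive at $t=0$ and $t=S$, hence for all $t\in[0,S]$. So each profit is concave in the firm's own output, and (A1) holds.

Choose $\delta\ge0$ such that, for all $i$,

$$x_i^{\min}+\delta>0,\qquad2P_i'(S)+(S+d\delta)P_i''(S)\le0\quad(S\in I).$$

In case (a), take $\delta=0$. In case (b), any sufficiently small $\delta>0$ works. Put

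$$X_i=x_i+\delta,\qquad Z=S+d\delta,\qquad\sigma_i=\log(X_i/Z),\qquad\zeta=\log Z.$$

Since $d\ge2$, there is $\bar s<1$ with $X_i/Z\le\bar s$ on $C$ for all $i$. The conditions

$$x_i\in[x_i^{\min},x_i^{\max}],\qquad S\in I,\qquad X_i/Z\le\bar s$$

define a compact convex polygon in the coordinates $(\sigma_i,\zeta)$. On this polygon, formula (23) defines $F_i$ as a $C^1$ function, with

$$\frac{\partial F_i}{\partial\sigma_i}=X_i(c_i''-P_i'),$$

$$\frac{\partial F_i}{\partial\zeta}=X_ic_i''-(X_i+Z-2x_i)P_i'-x_i(2P_i'+ZP_i'').$$

Both derivatives are positive, because $X_i+Z-2x_i\ge Z-X_i>0$. By compactness, they lie in one interval $[A_0,A_1]\subset(0,\infty)$ for all $i$. The mean value theorem gives

$$\Delta F_i=\alpha\,\Delta\sigma_i+\beta\,\Delta\zeta,\qquad\alpha,\beta\in[A_0,A_1].$$

Let $t=A_0/(2A_1)\le1/2$, so that $\alpha/(\alpha+\beta)\in[t,1-t]$. Remark 1(b) then applies, with $\kappa=A_0/A_1$, to the two signals

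$$2A_1\big[(1-t)\sigma_i+t\zeta\big]=2A_1(1-2t)\sigma_i+A_0\log X_i,$$

$$2A_1\big[t\sigma_i+(1-t)\zeta\big]=2A_1(1-2t)\zeta+A_0\log X_i.$$

By Lemma 5, each selection is a monotone operator plus $A_0(\log X_i)_{i=1}^d$. It is therefore strongly monotone on $C$. It is also smooth, hence Lipschitz on $C$. This proves (A2). The remaining statements follow from Theorems 1 and 2. $\square$

The following examples show that these results are not consequences of Minty-type conditions.

**Example 1.** Let $F(x)=(x_2+x_2^3,\,-x_1)$ on $[-1,1]^2$, and let $f(x,y)=\langle F(x),y-x\rangle$. The unique solution is $0$. Proposition 1(b) applies with $M(x)=(x_2,-x_1)$.

Near the origin, the orbits of $\dot x=-F(x)$ are the closed level curves of $2x_1^2+2x_2^2+x_2^4$. Suppose that $\langle QF(x),x\rangle\ge0$ on $C$ for some symmetric positive definite matrix $Q$. Then $\langle Qx,x\rangle$ is nonincreasing along these closed orbits, hence constant on them. This is impossible, since they are not ellipses. So (1) fails for every inner product.

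**Example 2.** Consider the duopoly on $C=[1/20,1]^2$ with

$$P_1(S)=P_2(S)=\frac1S-10^6\max\{S-1,0\}^3,\qquad c_1(t)=0.1t,\qquad c_2(t)=0.9t.$$

Prices can be made positive by adding one constant to them and to both marginal costs, which leaves $f$ unchanged. Theorem 3(a) applies. At $x^*=(0.9,0.1)$ we have

$$F(x^*)=0,\qquad F'(x^*)=\begin{pmatrix}0.2&-0.8\\0.8&1.8\end{pmatrix}.$$

Suppose that positive weights $\beta_1,\beta_2$ satisfy $\sum_i\beta_iF_i(x)(x_i-x_i^*)\ge0$ on $C$. Expanding at $x^*$ in the direction $(-6,1)$ gives $12\beta_1-3\beta_2\ge0$, that is, $\beta_2\le4\beta_1$.

At the interior point $z=(0.88,0.13)$ we have $264<F_1(z)<265$ and $40<F_2(z)<41$. Therefore

$$\sum_i\beta_iF_i(z)(z_i-x_i^*)<-5.28\beta_1+1.23\beta_2<0,$$

a contradiction. Thus every weighted Minty condition fails, and $f$ is not pseudomonotone.

We also have $\langle F(z),z-x^*\rangle<-4$ and $\|F(z)\|^2<8\cdot10^4$. The weak Minty condition would therefore need $\varrho>5\cdot10^{-5}$. Comparing $x^*$ with $(1,1)$ shows that the Lipschitz constant of $F$ exceeds $10^6$. So this $\varrho$ is outside the range treated in [8,9].

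## 5. Conclusions

On a compact box, the extragradient method still approaches the solution set when each coordinate of the operator is an order-preserving nonexpansive function of signals whose selections are all monotone and $L$-Lipschitz. The stepsize range is $(0,1/L)$, where $L$ may exceed the Lipschitz constant of $F$ itself. For $\kappa>0$, the method keeps the last-iterate order of the monotone case, tolerates inertia, and has a self-adaptive version. This covers the Nash–Cournot model with firm-specific nonlinear prices under the assumptions of Theorem 3.

The class does not contain all pseudomonotone problems: in one dimension it consists of the nondecreasing Lipschitz functions. When there are several solutions, we have proved convergence to the solution set, but not convergence of the whole sequence to a single point.
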